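# Maximization of Approximate Matroid Rank Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be within a factor $1\pm\varepsilon$ of the rank function of an unknown matroid on $n$ elements. We determine how many queries are needed to maximize $F$ over sets of size at most $k$. For every fixed approximation ratio in $(0,1)$ and all sufficiently large $n/k$, the answer is $(n/k)^{\Theta(\varepsilon^2k)}$, up to polynomial factors. In particular, when $k\le n^{1-\Omega(1)}$, there is a polynomial-time approximation scheme for $\varepsilon=O(1/\sqrt k)$, while for $\varepsilon=\omega(1/\sqrt k)$ polynomially many queries give no constant ratio. The known greedy guarantees require $\varepsilon=O(1/k)$, which is a real barrier for coverage functions. Our algorithm chooses elements by their marginals in a random-cluster model built from $F$.

## 1 Introduction

Many selection problems ask for a small set with little redundancy: vectors spanning a large subspace, edges connecting many vertices, or jobs that can be assigned to distinct machines. In each case the objective is the rank function of a matroid, and the greedy algorithm maximizes it exactly. To do so, it must detect an increase of one unit in a quantity as large as the budget $k$. A relative error of order $1/k$ can therefore mislead it.

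**Approximate rank functions.** Let $|N|=n\ge2$ and $0<\varepsilon\le1/2$. We call $F:2^N\to\mathbb R$ an *$\varepsilon$-approximate rank function* if some matroid on $N$ has a rank function $r$ with
$$(1-\varepsilon)r(S)\le F(S)\le(1+\varepsilon)r(S)\qquad\text{for all }S\subseteq N.$$
The errors are fixed and otherwise arbitrary. Such functions arise whenever rank is estimated.

- **Counting distinct items.** The number of types represented in a set is the rank in a partition matroid, and is commonly estimated by a sketch.
- **Matchings and flows.** Approximate algorithms for bipartite matching and vertex-disjoint paths give approximate rank functions of transversal matroids and gammoids.

**Optimization with approximate ranks.** An algorithm knows $n,k,\varepsilon$ and can query $F$ on any set. It achieves ratio $\alpha$ if, for every such $F$, it returns with probability at least $2/3$ a set $S$ with $|S|\le k$ and $F(S)\ge\alpha\max_{|T|\le k}F(T)$.

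Horel and Singer [8] studied this problem for general monotone submodular functions. They showed that greedy keeps a constant ratio for $\varepsilon=O(1/k)$. They also proved an exponential query lower bound for $\varepsilon=n^{-1/2+\beta}$ and $k=n^{1-\beta/2}$. Up to rounding one parameter, the functions behind that bound are rank functions of partition matroids. So the hardness already occurs in a class where exact optimization is easy, and we ask:

<p align="center"><i>How accurately must ranks be known in order to find an approximate basis?</i></p>

### 1.1 Overview of the results

For a query budget $Q$, the answer is governed by
$$\lambda=\frac{\varepsilon^2k\ln(en/k)}{\ln Q}.$$

- **Lower bound.** No algorithm achieves a ratio above $\frac{1+\varepsilon}{1-\varepsilon}\big(\frac1{1+\Omega(\lambda)}+2\sqrt{k/n}\big)$ (Theorem 2).
- **Algorithm.** Once $Q$ exceeds a fixed polynomial in $n$, a ratio of $1-\widetilde O(\lambda+\varepsilon)$ is achievable in time $Q$ (Theorem 8). The hidden factor is polylogarithmic in $1/(\lambda+\varepsilon)$ only.
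- **Query complexity.** Any fixed ratio in $(0,1)$ costs $(n/k)^{\Theta(\varepsilon^2k)}$ queries for large $n/k$, up to polynomial factors. For $n\ge k^3$, the best ratio with $Q$ queries is $\Theta(1/(1+\lambda))$ (Corollary 9).

Thus, on a large ground set, polynomial time suffices to reach rank of order $\varepsilon^{-2}$, and this is optimal. The greedy guarantee stops at order $\varepsilon^{-1}$.

**Extensions and limits.** The same error tolerance holds for maximum-weight bases, and for a ratio near $1/2$ under a matroid constraint (Theorem 10). It does not hold for coverage functions, which need $n^{\Omega(\varepsilon k)}$ queries on large ground sets (Proposition 3).

### 1.2 Discussion and additional related work

**Worst-case errors.** The closest work is [8]. Hassidim and Singer [7] proved hardness for constant $\varepsilon$. Qian et al. [10] refined the analysis of greedy and studied Pareto optimization; their worst-case constant ratios also need $\varepsilon=O(1/k)$. Roughgarden, Talgam-Cohen and Vondrák [11] studied welfare maximization for perturbations of structured valuations. Eberle et al. [5] combine an imprecise matroid oracle with an exact one, whereas we have no exact oracle. We know of no earlier algorithm for arbitrary matroids that tolerates error of order $k^{-1/2}$.

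**Reconstruction.** If every element is a loop or a coloop, rank queries are subset-sum queries to a $0/1$ vector. Dinur and Nissim [4] showed that such a vector can be almost entirely recovered under additive error $o(\sqrt n)$. Our result is a square-root law of the same kind for all matroids, with the rank in place of $n$.

**Techniques.** The lower bound uses the hidden-set method of [7, 8], with a chain of hidden sets in place of one. The chain supplies the factor $\ln(n/k)$ in the exponent. Matroids with hidden parts at many scales go back to Karp, Upfal and Wigderson [9].

The algorithm uses two published results: the mixing theorem of Anari, Liu, Oveis Gharan and Vinzant [1], and Fujishige's description of the minimum-norm base [6]. The idea of sampling from a bounded perturbation of a log-concave distribution comes from Applegate and Kannan [2], and was used for approximately convex optimization by Belloni et al. [3]. In our setting an individual sample can be a poor solution. The new step is to extract a useful element from the marginals.

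## 2 Query-complexity lower bounds

**The common argument.** We follow the scheme of [8]. Let $f$ be a random set function and $g$ a fixed one. Suppose that for each $Z$,
$$(1-\varepsilon)f(Z)\le g(Z)\le(1+\varepsilon)f(Z)\tag{1}$$
fails with probability at most $q$. Define $F(Z)=g(Z)$ when (1) holds, and $F(Z)=f(Z)$ otherwise. Then $F$ always $\varepsilon$-approximates $f$.

Fix the coins of a $Q$-query algorithm and answer its queries using $g$. The resulting queries and output do not depend on $f$. With probability at least $1-(Q+1)q$, all these sets satisfy (1). In that case the run on $F$ is identical, and its output $S$ has $F(S)=g(S)$. A bound on the success probability over both $f$ and the coins then holds for some fixed $f$, by averaging.

### 2.1 Matroid rank functions

**A chain of hidden sets.** Assume for now that $Q\ge n\ge4k$ and $\varepsilon k\ge16$. Put
$$\Lambda=\ln\frac n{2k},\qquad B=\frac{256\ln Q}{\varepsilon^2},\qquad \pi_j=\exp\Big(\frac Bj-\frac Bk-\Lambda\Big).$$
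The sequence $\pi_j$ decreases, and $\pi_k=2k/n$. Let $j_0\le k$ be the least positive integer with $\pi_{j_0}\le1$. Then
$$\frac1{j_0}\le\frac1k+\frac\Lambda B\le\frac\varepsilon8.\tag{2}$$

Give the elements independent uniform labels in $[0,1]$. For $j\ge j_0$, let $H_j$ consist of the elements with label at most $\pi_j$. The constraints $|I\setminus H_j|\le j$ define a laminar matroid, with rank function
$$f(Z)=\min\Big\{|Z|,\ \min_{j\ge j_0}\big(j+|Z\cap H_j|\big)\Big\}.$$
Indeed, each term bounds the size of an independent subset of $Z$, and taking the elements of $Z$ with the smallest labels attains the minimum. The reference function is
$$g(Z)=\min\Big\{|Z|,\ \min_{j\ge j_0}\big(j+|Z|\pi_j\big)\Big\}.$$

**Indistinguishability.** The densities $\pi_j$ are chosen so that the same tail bound applies to queries of every size.

**Lemma 1.** *For every $Z$, inequality (1) fails with probability at most $(n+1)Q^{-4}$.*

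*Proof.* Write $\eta=\varepsilon/2$, $\mu_j=|Z|\pi_j$, and
$$m=\min_{j\ge j_0}(j+\mu_j),\qquad X=\min_{j\ge j_0}(j+|Z\cap H_j|).$$
It suffices to show that $|X-m|\le\eta m$ with the stated probability. This gives $|f(Z)-g(Z)|\le\eta g(Z)$, and hence (1).

Let $\ell=\lceil\eta m/4\rceil$. By (2), $\eta m\ge4$, so $\ell\le\eta m/2$. For $j_0\le j\le m$, put
$$\gamma_j=\ln\frac{\pi_j}{\pi_{j+\ell}}=\frac{B\ell}{j(j+\ell)}\ge\frac{\eta B}{8m}.$$
Thus $e^{-\gamma_j\eta m/2}\le e^{-\eta^2B/16}=Q^{-4}$. We use the binomial bound $\mathbb E\,e^{u|Z\cap H_j|}\le\exp(\mu_j(e^u-1))$, valid for all real $u$.

*Upper tail.* Let $j$ attain $m$. If $X>(1+\eta)m$, then $|Z\cap H_{j+\ell}|>\mu_j+\eta m/2$. Markov's inequality with $u=\gamma_j$ bounds this probability by
$$\exp\big(\mu_j(1-e^{-\gamma_j}-\gamma_j)-\gamma_j\eta m/2\big)\le Q^{-4}.$$

*Lower tail.* If $X<(1-\eta)m$, then some $j\in[j_0,m)$ satisfies
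$$|Z\cap H_j|<(1-\eta)m-j\le\mu_{j+\ell}-\eta m/2,$$
where we used $m\le j+\ell+\mu_{j+\ell}$. For each such $j$, taking $u=-\gamma_j$ bounds the probability by
$$\exp\big(\mu_{j+\ell}(1-e^{\gamma_j}+\gamma_j)-\gamma_j\eta m/2\big)\le Q^{-4}.$$
There are at most $n$ such indices, since $m\le j_0+n$. ∎

**Theorem 2.** *Let $1\le k\le n\le Q$. For every randomized algorithm making at most $Q$ queries, there is an $\varepsilon$-approximate rank function on which, with probability at least $0.9$, its ratio is at most*
$$\frac{1+\varepsilon}{1-\varepsilon}\left(\frac1{1+\lambda/2048}+2\sqrt{\frac kn}\right).$$

*Proof.* If $n<4k$, the bound exceeds $1$. If $n\ge4k$ and $\varepsilon k<16$, then $\lambda\le32\varepsilon$, and it again exceeds $1$. We may therefore use the construction above, and $k\ge32$.

Since $\mathbb E|H_k|=2k$, we have $|H_k|\ge k$ except with probability $e^{-k/4}$. Any $k$ elements of $H_k$ are independent. In this event the optimum of $F$ is at least $(1-\varepsilon)k$.

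Define the real number $j_1$ by $1/j_1=1/k+\Lambda/(2B)$, and let $j=\lceil j_1\rceil$. Then $\pi_j\le e^{-\Lambda/2}=\sqrt{2k/n}$, so $j\ge j_0$. By (2), $j\le(1+\varepsilon)j_1$. Since $\Lambda\ge\frac14\ln(en/k)$, every $S$ of size at most $k$ satisfies
$$g(S)\le j+k\pi_j\le\frac{(1+\varepsilon)k}{1+\lambda/2048}+k\sqrt{2k/n}.$$
By Lemma 1, the output has $F(S)=g(S)$ except with probability $(Q+1)(n+1)Q^{-4}$. The two exceptional probabilities sum to less than $0.1$. ∎

### 2.2 Coverage functions

For comparison, we add a linear term to the coverage instance of [8]. This shows that the quadratic dependence on $\varepsilon$ in Section 3 does not extend to all submodular functions.

**Proposition 3.** *Let $\delta\in(0,1)$, $\varepsilon\delta k\ge1$ and $n\ge ek^2$. If $Q+1\le\frac1{10}(n/(ek^2))^{\varepsilon\delta k}$, then no $Q$-query algorithm achieves a ratio above $4\delta$ on $\varepsilon$-approximations of weighted coverage functions.*

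*Proof.* Let $H$ be a uniform $k$-subset of $N$. For nonempty $Z$, put $g(Z)=\delta(|Z|+k)$ and $f(Z)=g(Z)+|Z\cap H|$, and let both vanish at $\emptyset$. These are weighted coverage functions.

Condition (1) holds when $|Z\cap H|\le\varepsilon g(Z)$. For nonempty $Z$ and $d=\lceil\varepsilon g(Z)\rceil$, it therefore fails with probability at most
$$\binom{|Z|}d\Big(\frac kn\Big)^d\le\Big(\frac{ek}{\varepsilon\delta n}\Big)^d\le\Big(\frac{ek^2}n\Big)^{\varepsilon\delta k}.$$
Feasible sets have $g(S)\le2\delta k$, whereas $F(H)\ge k/2$. ∎

## 3 Approximation algorithms

Given a partial solution $S$, greedy needs an element outside its span. Equivalently, it needs an element that is not a *loop* (an element of rank zero) after contracting $S$. We first solve this problem under additive error, and then iterate. Running times count queries and operations on real numbers.

### 3.1 Finding an element that is not a loop

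**Proposition 4.** *Let $r$ be a matroid rank function on $U$, with $|U|\le n$ and $\rho=r(U)\ge1$. Suppose we can query $G$, where $|G(Z)-r(Z)|\le\Delta$ for all $Z$ and $\Delta\ge1$ is known. For any $L\ge1$, we can find in time $n^{O(1)}e^{O(L)}$ an element that is a loop with probability*
$$O\left(\frac\Delta\rho+\frac{\Delta^2\ln(2n/\rho)}{L\rho}\right).$$

**The algorithm.** Set $\beta=L/\Delta$. For $t>0$, consider the distribution on subsets of $U$ given by
$$\nu_t(Z)\ \propto\ t^{|Z|}e^{\beta G(Z)}.$$
When $G=r$, this is the random-cluster model of the matroid, and each loop appears independently with probability $p=t/(1+t)$. Let $y_i=\mathbb P_{\nu_t}[i\in Z]$. The *score* of $i$ is the relative entropy
$$D_i(t)=y_i\ln\frac{y_i}p+(1-y_i)\ln\frac{1-y_i}{1-p}.$$
Let $\mathcal T$ be the set of powers of two in $[e^{-\beta/2}/(16n),1]$. The algorithm has three steps.

1. Compute nonnegative estimates of all scores $D_i(t)$, for $t\in\mathcal T$.
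2. Choose the $t$ with the largest estimated total score.
3. Return an element with probability proportional to its estimated score at that $t$. If all estimates vanish, return any element.

**Lemma 5.** *In time $n^{O(1)}e^{O(L)}$, all these scores can be estimated within $1/n$, with probability at least $1-1/n$.*

The proof is in Appendix A. The next lemma limits the total score that errors can give to loops, however many loops there are.

**Lemma 6.** *For every $t$, the scores of the loops sum to at most $2L$.*

*Proof.* Let $\nu_t^0$ be the distribution obtained with $r$ in place of $G$. Then $\nu_t\le e^{2L}\nu_t^0$ pointwise. Under $\nu_t^0$, the loop indicators are independent Bernoulli$(p)$ variables. Their joint law under $\nu_t$ thus has relative entropy at most $2L$ from this product law. Relative entropy from a product law is at least the sum of the marginal relative entropies. ∎

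It remains to show that the total score is large for some $t$. We use the following theorem of Fujishige [6]. Write $x(T)=\sum_{i\in T}x_i$, and let $x$ be the point of minimum Euclidean norm in the base polytope
$$\{x\ge0:\ x(T)\le r(T)\text{ for all }T,\ x(U)=\rho\}.$$
Then every set $T=\{i:x_i<s\}$ satisfies $x(T)=r(T)$.

**Lemma 7.** *Let $W=\beta\rho/(\beta+4\ln(2n/\rho))$. If $W\ge10^5\Delta$, then some $t\in\mathcal T$ has $\sum_iD_i(t)\ge\beta W/192^2$.*

*Proof.* Put $b=e^{\beta/4}$ and $\theta=\beta/(2+\beta)$. The inequality $e^u\ge1+u$ gives
$$1-b^{-2}\ge\theta,\qquad \beta/b\le4\theta,\qquad \beta e^{-\beta/8}\le8\theta.\tag{3}$$

**Step 1: choosing a scale.** Let $x$ be the minimum-norm base. For $s\in(0,1]$, define
$$A_s=\{i:x_i\ge s\},\qquad V(s)=\sum_{i\in A_s}\min(x_i,bs).$$
Integrating each summand gives $\int_0^1V(s)\,\frac{ds}s=(1+\beta/4)\rho$. Since $V(s)\le nbs$, the range below $s_0=\rho/(2nb)$ contributes at most $\rho/2$. Also $\ln(1/s_0)=\ln(2n/\rho)+\beta/4$. Hence some $s\in[s_0,1]$ has $\theta V(s)\ge W$.

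Fix this $s$, and write $A=A_s$, $V=V(s)$ and $m=\min(1,bs)$. Each summand of $V$ lies in $[s,m]$. Choose a power of two $t\in[s/(8b),s/(4b)]$. Then $t\in\mathcal T$, $t\le1/4$, and
$$p|A|\le V/(4b).\tag{4}$$

**Step 2: bounding the spanned part of $A$.** For $Z\subseteq U$, let $T(Z)$ be the set of $i\in A$ spanned by $Z\setminus\{i\}$. Write $\bar A=U\setminus A$. Since $x(\bar A)=r(\bar A)$,
$$x(T(Z))+r(\bar A)\le r(T(Z)\cup\bar A)\le r(Z\cup\bar A)\le r(\bar A)+|Z\cap A|.$$
So the elements of $T(Z)$ contribute at most $|Z\cap A|$ to $V$, and
$$m\,|A\setminus T(Z)|\ge V-|Z\cap A|.\tag{5}$$

**Step 3: the exact model favors $A$, even after a penalty.** Set $a=\beta/48$. Draw $Z$ with probability proportional to $t^{|Z|}e^{\beta r(Z)-a|Z\cap A|}$, and let $Y=\mathbb E|Z\cap A|$. We claim that
$$Y\ge p|A|+\theta V/48.\tag{6}$$
If $Y>V/2$, this follows from (4). Suppose then that $Y\le V/2$.

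Let $\phi(u)=u/(1+u)$. Given $Z\setminus\{i\}$, an element $i\in A$ is present with probability $\phi(te^{-a})$ if $i\in T(Z)$, and with probability $\phi(te^{\beta-a})$ otherwise. The first probability is at least $(1-a)p$. The second exceeds it by at least
$$\phi(tb^2)-\phi(t)=\phi(tb^2)\,\frac{1-b^{-2}}{1+t}\ge\frac m9\cdot\frac{4\theta}5\ge\frac{\theta m}{12},$$
where we used $tb^2\ge m/8$. Summing over $A$ and applying (5), then (4) and (3), yields
$$Y-p|A|\ \ge\ \frac\theta{12}(V-Y)-ap|A|\ \ge\ \frac{\theta V}{24}-\frac{\theta V}{48}.$$
This proves (6).

**Step 4: passing to $G$.** For $h\in\{r,G\}$, let
$$\Psi_h(u)=\ln\sum_Zt^{|Z|}e^{\beta h(Z)+u|Z\cap A|}.$$
Both functions are convex, and they differ by at most $L$. Moreover $\Psi_G'(0)=y(A)$ and $\Psi_r'(-a)=Y$. Therefore
$$y(A)\ge\frac{\Psi_G(0)-\Psi_G(-a)}a\ge\frac{\Psi_r(0)-\Psi_r(-a)-2L}a\ge Y-96\Delta.$$
Since $\theta V\ge10^5\Delta$, inequality (6) gives $y(A)-p|A|\ge\theta V/96$.

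**Step 5: passing to scores.** For every $\gamma>0$, the variational formula for relative entropy gives
$$D_i(t)\ge\gamma y_i-\ln(1-p+pe^\gamma)\ge\gamma(y_i-p)-p\gamma^2e^\gamma/2.$$
Take $\gamma=\beta/192$, so that $e^\gamma/b\le e^{-\beta/8}$. Summing over $A$ and using (4) and (3),
$$\sum_{i\in A}D_i(t)\ge\frac{\gamma\theta V}{96}-\frac{\gamma^2e^{-\beta/8}V}8\ge\frac{\gamma\theta V}{192}\ge\frac{\beta W}{192^2}.$$
The remaining scores are nonnegative. ∎

*Proof of Proposition 4.* The claimed bound is $O(\Delta/W)$, so we may assume $W\ge10^5\Delta$. Suppose the estimates of Lemma 5 are accurate. At the chosen $t$, Lemma 6 bounds the estimated score of the loops by $2L+1\le3\beta\Delta$. By Lemma 7, the estimated total is at least $\beta W/192^2-1\ge\beta W/(2\cdot192^2)$. A loop is therefore returned with probability $O(\Delta/W)$. Inaccurate estimates add at most $1/n\le\Delta/\rho$. ∎

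### 3.2 Cardinality constraint

For a positive integer $h$, let $r_h=\min(r,h)$ and $F_h=\min(F,h)$. Then $r_h$ is a matroid rank function, and $|F_h-r_h|\le\varepsilon h$.

An *augmentation of $S$ from $U$ at level $h$* adds one element of $U$ to $S$, chosen as follows.

- If $\varepsilon h<1/2$, rounding $F_h$ recovers $r_h$. Choose an element that increases $r_h$, if there is one.
- Otherwise, apply Proposition 4 with $\Delta=2\varepsilon h$ to $G(Z)=F_h(S\cup Z)-F_h(S)$.

In the second case, $G$ is within $\Delta$ of the rank function $Z\mapsto r_h(S\cup Z)-r_h(S)$. So if $r_h(S\cup U)-r_h(S)\ge\rho>0$, the augmentation fails to increase $r(S)$ with probability
$$O\left(\frac{\varepsilon h}\rho+\frac{\varepsilon^2h^2\ln(2n/\rho)}{L\rho}\right).\tag{7}$$

**Theorem 8.** *There is an absolute constant $C$ with the following property. Let $Q\ge n^C$ and $\xi=\min(1,\lambda+\varepsilon)$. A randomized algorithm running in time $Q$ returns a set $S$ with $|S|\le k$ and*
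$$\mathbb E\,F(S)\ge\Big(1-C\xi\ln^2\frac e\xi\Big)\max_{|T|\le k}F(T).$$

*Proof.* For each $h=1,\dots,k$, start from the empty set and perform $h$ augmentations from $N$ at level $h$. Return the best resulting set according to $F$. Take $L=c\ln Q$ for a small absolute constant $c$. For large enough $C$, we have $L\ge1$ and the total time is at most $Q$.

Let $k^*=\min(k,r(N))$. The case $k^*=0$ is trivial. Consider a run with $h\le k^*$, and put
$$\xi_h=\min\Big\{1,\ \varepsilon+\frac{\varepsilon^2h\ln(en/h)}{\ln Q}\Big\}\le\xi.$$
When $j$ augmentations remain, $r_h(N)-r_h(S)\ge j$. Also $\ln(2n/j)\le\ln(en/h)\ln(eh/j)$. By (7), the next augmentation fails with probability $O\big(\xi_h\frac hj\ln\frac{eh}j\big)$. This bound decreases in $j$. Comparing the sum over $j$ with an integral gives, for every $\zeta\in[\xi_h,1]$,
$$\mathbb E[h-r(S)]\le h\zeta+O(h\zeta)\int_\zeta^1\frac{\ln(e/u)}u\,du=O\Big(h\zeta\ln^2\frac e\zeta\Big).\tag{8}$$
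Take $h=k^*$ and $\zeta=\xi$. The theorem follows because $F(S)\ge(1-\varepsilon)r(S)$ and the optimum is at most $(1+\varepsilon)k^*$. ∎

**Corollary 9.**

*(a) Fix $\alpha\in(0,1)$ and let $n\ge144k/\alpha^2$. Up to factors polynomial in $n$, the query complexity of achieving ratio $\alpha$ is $(n/k)^{\Theta_\alpha(\varepsilon^2k)}$. The upper bound also holds for running time.*

*(b) If $n\ge k^3$ and $Q\ge n^C$, the best ratio achievable with $Q$ queries is $\Theta(1/(1+\lambda))$.*

*Proof.* (a) Suppose an algorithm achieves ratio $\alpha$ with $Q\ge n$ queries. Theorem 2 gives $\alpha\le3/(1+\lambda/2048)+\alpha/2$. Hence $\ln Q=\Omega(\alpha\varepsilon^2k\ln(n/k))$.

For the upper bound, first let $\varepsilon$ be below a small constant depending on $\alpha$. Take $\ln Q=C\ln n+C_\alpha\varepsilon^2k\ln(en/k)$, with $C_\alpha$ large. The expected relative loss in Theorem 8 is then at most $(1-\alpha)/3$, and Markov's inequality applies. For larger $\varepsilon$, exhaustive search examines at most $(en/k)^k=(n/k)^{O_\alpha(\varepsilon^2k)}$ sets.

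(b) Here $\lambda\le k$ and $\sqrt{k/n}\le1/k$, so Theorem 2 bounds the ratio by $O(1/(1+\lambda))$.

Conversely, let $h=\min\{k^*,\lceil c'\varepsilon^{-2}\ln Q/\ln(en)\rceil\}$ for a small constant $c'$. If $\varepsilon\le c'$, then $\xi_h\le3c'$. By (8) and Markov's inequality, the run at level $h$ reaches rank $h/2$ with probability at least $2/3$. If $\varepsilon>c'$, exhaustive search over sets of size $\min(k,\lfloor\ln Q/\ln n\rfloor)$ finds value $\Omega(h)$. Finally, $n\ge k^3$ gives $h/k^*=\Omega(\min(1,1/\lambda))$. ∎

### 3.3 Weights and matroid constraints

Restricting the set from which we augment gives two further results. The proofs are in Appendix B.

**Theorem 10.** *Fix $\delta\in(0,1/4)$, and let $\varepsilon$ be at most a sufficiently small constant depending on $\delta$. Each of the following can be done in time $n^{O(1)}(en/k)^{O_\delta(\varepsilon^2k)}$.*

*(a) Given nonnegative weights, find at most $k$ elements containing an independent set whose expected weight is at least $1-3\delta$ times that of any independent set of size at most $k$.*

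*(b) Given an exact independence oracle for a second matroid $(N,\mathcal I)$ of rank $k$, find $S\in\mathcal I$ with $\mathbb E\,F(S)\ge(\frac12-2\delta)\max_{T\in\mathcal I}F(T)$.*

For rank objectives, part (b) extends the guarantee of [8, Theorem 7] from error of order $1/k$ to error of order $1/\sqrt k$. We do not claim that its ratio is optimal.

## A Proof of Lemma 5

For a distribution $\omega$ on $d$-element sets, the *down-up walk* deletes a uniformly random element. It then adds an element with probability proportional to the $\omega$-weight of the resulting set. This walk is reversible with respect to $\omega$ and has nonnegative eigenvalues.

We use the following result of [1]. For any matroid rank function $r$, any $\beta\ge0$ and any positive numbers $z_i$, the distribution
$$\omega^0(X)\ \propto\ e^{\beta r(X)}\prod_{i\in X}z_i\qquad(|X|=d)$$
is strongly log-concave, and its down-up walk has spectral gap at least $1/d$.

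Set $d=n^2$ and add $2d$ new loops to the matroid. Take $z_i=t$ on $U$ and $z_i=1$ on the new elements. For a $d$-element set $X$, write $Z=X\cap U$ and define
$$\omega(X)\ \propto\ t^{|Z|}e^{\beta G(Z)}\Big/\binom{2d}{d-|Z|}.$$
Under $\omega$, the set $Z$ has exactly the law $\nu_t$. For $0\le z\le n$,
$$1\le\binom{2d}d\Big/\binom{2d}{d-z}=\prod_{l=1}^z\frac{d+l}{d-l+1}\le\exp\frac{z^2}{d-n}\le e^2.$$
Hence $\kappa^{-1}\le\omega/\omega^0\le\kappa$, where $\kappa=e^{2L+2}$.

The stationary flow of the walk between neighboring sets $X,X'$ is
$$\frac{\omega(X)\,\omega(X')}{d\sum_{X''\supset X\cap X'}\omega(X'')}.$$
This is at least $\kappa^{-3}$ times the corresponding flow for $\omega^0$. Variances under $\omega$ are at most $\kappa$ times those under $\omega^0$. By the variational characterization of the spectral gap, the walk for $\omega$ has gap at least $1/(\kappa^4d)$.

Each step uses $O(n)$ queries to $G$. Since $\beta\le L$ and $t\in\mathcal T$, the quantity $\ln(1/\min_X\omega(X))$ is polynomial in $n$ and $L$. We can therefore sample from $\nu_t$ within total variation distance $\tau$ in time $n^{O(1)}e^{O(L)}\ln(2/\tau)$.

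An error of $\zeta$ in $y_i$ changes $D_i(t)$ by $O(\sqrt\zeta+\zeta\ln(1/p))$, and $\ln(1/p)=O(L+\ln n)$. It thus suffices to estimate each $y_i$ within $\zeta=c/(n^2L)$, for a small constant $c$. There are $O(n(L+\ln n))$ marginals in all. Take $\tau=\zeta/2$. By Hoeffding's inequality and a union bound, $(nL)^{O(1)}$ independent samples for each $t$ achieve this accuracy with probability at least $1-1/n$. Substituting the empirical marginals into the score formula gives nonnegative estimates. ∎

## B Proof of Theorem 10

Take $L=1+C_\delta\varepsilon^2k\ln(en/k)$, with $C_\delta$ large, and assume in particular that $\varepsilon\le\delta/8$. By (7), an augmentation at any level $h\le2k$ fails with probability at most $\delta$ whenever
$$r_h(S\cup U)-r_h(S)\ge\delta h/4.\tag{9}$$

**(a)** Sort $N$ by decreasing weight. Let $w_1\ge\dots\ge w_{k^*}$ be the weights in the optimal solution found by exact greedy.

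For $j=1,\dots,k$, put $h_j=\lfloor(1+\delta)j\rfloor$. Let $U$ be the shortest prefix of $N$ with $F(U)\ge(1-\varepsilon)h_j$, and stop if there is none. Augment $S$ from $U$ at level $h_j$.

Before this augmentation, $|S|\le j-1$ and $r(U)\ge(1-2\varepsilon)h_j$. The left side of (9) is thus at least $\delta j-4\varepsilon j\ge\delta h_j/4$. If $h_j\le k^*$, the shortest prefix of rank $h_j$ meets the condition on $F$. Hence $U$ exists, and all its elements weigh at least $w_{h_j}$.

The elements that increased the rank form an independent set. Its expected weight is at least $(1-\delta)\sum_{j:h_j\le k^*}w_{h_j}$. For each integer $1\le m\le k^*$, the number of $j$ with $h_j\le m$ is at least
$$\frac{m+1}{1+\delta}-1\ge\frac{1-\delta}{1+\delta}\,m.$$
Summation by parts bounds the expected weight from below by $\frac{(1-\delta)^2}{1+\delta}\sum_iw_i\ge(1-3\delta)\sum_iw_i$.

**(b)** For each $h\le k$, start from the empty set and perform $\lceil(1-\delta)h/2\rceil$ augmentations at level $h$. Use $U=\{i\notin S:S\cup\{i\}\in\mathcal I\}$ each time, and stop if $U$ is empty. Return the best set according to $F$.

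Consider $h=\max_{T\in\mathcal I}r(T)$, which we may assume is positive. Let $O$ be a set of size $h$ that is independent in both matroids. By the exchange axiom, $|O\cap U|\ge h-|S|$. Before each augmentation, the left side of (9) is therefore at least $h-2|S|\ge\delta h$.

This run has expected rank at least $(1-\delta)^2h/2$. The expected ratio for $F$ is at least $\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{(1-\delta)^2}2\ge\frac12-2\delta$. ∎
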